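# UNDECIDABILITY AND GUARANTEED RATES FOR EVERYWHERE-POSITIVE GIBBS SAMPLERS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

A user of the Gibbs sampler starts from a formula for the target density, and would like to learn from that formula how fast the sampler converges. When the density is everywhere positive, convergence itself is standard (Tierney, 1994). Baxter and Rosenthal (1995), extending Schervish and Carlin (1992), showed that the rate is geometric if the transition operator is compact. Without compactness they obtained a weaker bound, in terms of a measure which they remarked is hard to estimate. This leaves two questions. Can one tell from the formula whether convergence is geometric? And what rate does the formula guarantee in any case?

Later work has treated these questions one class of targets at a time. Drift conditions have been verified for particular models (Rosenthal, 1995; Jones and Hobert, 2001), and there are results for linear hierarchical models (Papaspiliopoulos and Roberts, 2008), log-concave targets (Ascolani, Lavenant, and Zanella, 2024), and mixtures (Qin, 2026). Weak Poincaré inequalities give subgeometric rates once they have been established for the chain at hand (Röckner and Wang, 2001; Andrieu, Lee, Power, and Wang, 2023).

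Our main result, Theorem 2, answers the first question negatively. No algorithm can decide whether the ordinary coordinatewise Gibbs sampler converges geometrically, even when the target is an everywhere-positive rational function of nine variables with integer coefficients. No algorithm can even distinguish geometric convergence from a rate as slow as $n^{-\varepsilon}$. This is proved in Sections 2 and 3.

Theorem 1 answers the second question. It gives a rate for every Gibbs sampler whose target is built from algebraic operations, exponentials and logarithms, with no drift, convexity or compactness assumption. For rational targets the rate is always at least polynomial. For a large class of light-tailed targets it is fast enough to give the central limit theorem. This is proved in Section 1.

Undecidability is known for stability of piecewise affine maps (Blondel et al., 2001), for positive recurrence of constrained random walks (Gamarnik, 2002), and for the spectral gap of quantum spin systems (Cubitt, Perez-Garcia, and Wolf, 2015). Bhatnagar, Bogdanov, and Mossel (2011) proved hardness of estimating mixing times for finite chains given by circuits. In those results one designs the dynamics or the interaction directly. Here we may choose only the target, and we choose it from a class in which positivity, the number of modes and log-concavity are all decidable by Tarski's theorem. We know of no earlier result of this kind for the Gibbs sampler.

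We now fix notation.

Let $\pi$ be a probability measure on $\mathbf R^d$ with a continuous, everywhere-positive density $\varphi=e^{-U}$. For a *block* $J\subseteq\{1,\dots,d\}$, let $P_J$ be conditional expectation given the coordinates outside $J$. Given finitely many blocks covering $\{1,\dots,d\}$, a *Gibbs sampler* $P$ is either the product of the $P_J$ in some order, or a convex combination of them with positive weights. It is *coordinatewise* if the blocks are singletons. Norms are taken in $L^2(\pi)$.

We call $P$ *geometric* if there is $\rho<1$ such that $\|Pg\|\le\rho\|g\|$ whenever $\int g\,d\pi=0$. This is the conclusion of the compactness theorem of Baxter and Rosenthal. Let $(Z_n)$ be the stationary chain, and let

$$\alpha(n)=\sup\{|\mathrm{Cov}(g_1(Z_0),g_2(Z_n))|:\ 0\le g_1,g_2\le 1\}$$

be its strong mixing coefficient. If $\nu\le M\pi$, then $\|\nu P^n-\pi\|_{\rm TV}\le M\alpha(n)$. If $P$ is geometric, then $\alpha(n)\le\rho^n$, and ergodic averages of bounded functions have variance $O(1/n)$.

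For bounded measurable $g$, choose bounded versions $P_ig$ of $P_{\{i\}}g$ which do not depend on the $i$th coordinate, and put

$$\Delta=\sum_{i=1}^d(g-P_ig)^2,\qquad \mathcal E(g)=\int\Delta\,d\pi .$$

The letters $c,C$ denote positive constants which may depend on the target and the sampler, and may change from line to line. The following facts are known; for (a) compare Chlebicka, Łatuszyński, and Miasojedow (2025).

**Lemma 1.** *(a) Every Gibbs sampler satisfies $\|g\|^2-\|Pg\|^2\ge c\,\mathcal E(g)$.*

*(b) Every product probability measure $\nu$ on $\mathbf R^d$ satisfies $\mathrm{Var}_\nu\, g\le\int\Delta\,d\nu$.*

For a product of $b$ projections, let $g=g_0,g_1,\dots,g_b=Pg$ be the successive images of $g$. For each $i$, some $g_j$ does not depend on the $i$th coordinate, so

$$\|g-P_ig\|^2\le\|g-g_j\|^2\le b\sum_l\|g_l-g_{l-1}\|^2=b(\|g\|^2-\|Pg\|^2).$$

For a combination with weights $t_J$, convexity gives $\|g\|^2-\|Pg\|^2\ge\sum t_J\|g-P_Jg\|^2$, and $\|g-P_Jg\|\ge\|g-P_ig\|$ for $i\in J$. This proves (a). Part (b) follows from the inequality of Efron and Stein (1981), since the $\nu$-average over the $i$th coordinate approximates $g$ in $L^2(\nu)$ at least as well as $P_ig$ does.

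Fix an o-minimal structure on the real field containing the exponential function, and call its sets and functions *definable* (van den Dries, 1998). By Wilkie (1996) such structures exist. They contain every function built in finitely many steps from algebraic operations, $\exp$, $\log$, and definition by cases. A *gauge* for $\pi$ is a continuous definable function $\omega$ with $\omega(z)\ge1+|z|$ such that

$$|U(z')-U(z)|\le1\quad\text{whenever}\quad|z'-z|\le1/\omega(z).$$

If $U$ is definable and $C^1$, one may take $\omega(z)=1+|z|+\max_{|z'-z|\le1}|\nabla U(z')|$.

**Theorem 1** *Suppose that $\varphi$ is definable. Let $\omega$ be a gauge, and let $\theta=1/(5d+2)$. Then for every Gibbs sampler there is $c>0$ such that, for all large $n$,*

$$\alpha(n)\le\pi(\omega>n^\theta)+\exp(-cn^\theta).$$

**Corollary to Theorem 1** *For every Gibbs sampler with a definable target:*

*(a) if $\varphi$ or $U$ is semialgebraic, in particular if $\varphi$ is rational or $U$ is a polynomial, then $\alpha(n)\le Cn^{-c}$;*

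*(b) if $U$ is semialgebraic and $U(z)\to\infty$ as $|z|\to\infty$, then $\alpha(n)\le C\exp(-n^c)$;*

*(c) if some gauge has finite moments of all orders, as happens in (b), then the central limit theorem holds for $g(Z_n)$ whenever $g\in L^{2+\delta}(\pi)$ for some $\delta>0$.*

For example, (b) covers the posterior of any ReLU network with a Gaussian prior and Gaussian errors of known variance. Part (c) covers any Gaussian prior with a bounded, positive, definable $C^1$ likelihood such that $|\nabla U|\le Ce^{C|z|}$.

A *configuration* of a deterministic Turing machine consists of a state and an arbitrary two-sided infinite tape, viewed from the head. The machine is *reversible* if no configuration has two predecessors, and *mortal* if it halts from every configuration. Kari and Ollinger (2008), extending Hooper (1966), proved that no algorithm decides whether a given reversible machine is mortal.

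**Theorem 2** *There is an algorithm which, given a reversible Turing machine and a rational $\varepsilon>0$, produces two everywhere-positive polynomials on $\mathbf R^9$ with integer coefficients. Their quotient is integrable, and the target proportional to it has the following properties.*

*(a) If the machine is mortal, then every Gibbs sampler is geometric.*

*(b) Suppose that the machine is not mortal. Let $P$ be any Gibbs sampler none of whose blocks meets both $\{1,\dots,4\}$ and $\{5,\dots,8\}$, and let $g$ be the sign of the first coordinate. Then for all large $n$,*

$$\alpha(n)\ge cn^{-\varepsilon},\qquad \mathrm{Var}\Big(\frac1n\sum_{j=1}^ng(Z_j)\Big)\ge cn^{-\varepsilon}.$$

Part (b) includes the coordinatewise samplers, and the two-block sampler with blocks $\{1,\dots,4\}$ and $\{5,\dots,9\}$. The theorem of Kari and Ollinger therefore gives

**Corollary to Theorem 2** *For the coordinatewise or two-block Gibbs sampler, with systematic or random scan, no algorithm decides from a positive rational target on $\mathbf R^9$ whether the sampler is geometric. Nor does any algorithm decide whether the ergodic averages of all bounded functions have variance $O(1/n)$.*

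## 1. A Rate for Every Definable Target

This section contains the proof of Theorem 1. A definable density cannot have deeper and deeper wells running off to infinity, so each point can be joined to the origin without crossing a region of much lower density. We then compare averages along chains of small cubes. The first step adapts a curve selection argument of Milnor (1968), and the second is a path argument in the manner of Holley and Stroock (1988). For Poincaré inequalities on bounded subanalytic domains, see Valette and Valette (2021).

We use three standard facts (van den Dries, 1998):

- A definable set has finitely many connected components.
- A definable family of nonempty sets admits a definable choice of points.
- A definable function of one variable is eventually continuous, and eventually constant or strictly monotone.

**Lemma 2.** *For all large $R$, each $z$ with $\omega(z)\le R$ lies in a connected set $\Gamma\subseteq\{\omega\le R\}$ which contains $0$, and on which $\varphi\ge cR^{-d-1}\varphi(z)$.*

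**Proof.** Integrating $\varphi$ over a ball of radius $1/\omega$ gives

$$\varphi\le C\omega^d. \tag{1}$$

Hence $V=U+(d+1)\log\omega$ tends to infinity at infinity, as does $\omega$. Let $S$ be the set of points having a neighborhood in which no point has both a smaller value of $V$ and a smaller value of $\omega$. This set is definable.

If $S$ were unbounded, it would contain a definable curve $\gamma(t)$ with $|\gamma(t)|\ge t$. For large $t$ the curve would be continuous, and both $V\circ\gamma$ and $\omega\circ\gamma$ would be strictly increasing. The points $\gamma(t')$ with $t'$ slightly less than $t$ would then show that $\gamma(t)\notin S$. Thus $S$ lies in a closed ball $S'$ about $0$.

Let $\Gamma'$ be the component of $z$ in the compact set $\{V\le V(z),\ \omega\le\omega(z)\}$. There are finitely many components, so $\Gamma'$ is compact and relatively open. A point minimizing $\omega$ on $\Gamma'$ therefore belongs to $S$. Hence $\Gamma=\Gamma'\cup S'$ is connected, and it lies in $\{\omega\le R\}$ once $R\ge\max_{S'}\omega$. On $\Gamma'$ we have $U\le V\le U(z)+(d+1)\log R$. On $S'$ the density is bounded below by a constant, and (1) gives the required bound. ∎

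Divide $\mathbf R^d$ into closed cubes of side $1/(2\sqrt d\,R)$. The number $N$ of cubes meeting $\{\omega\le R\}$ is at most $CR^{2d}$. For a cube $Q$, let $Q^*$ be the concentric cube of three times the side, and let $g_Q$ be the Lebesgue average of $g$ on $Q$. If $z\in Q$ and $\omega(z)\le R$, then $|U-U(z)|\le1$ on $Q^*$. If $Q'$ touches $Q$, then Lemma 1(b) for the uniform law on $Q^*$ gives

$$\int_Q(g-g_Q)^2\,dz+\mathrm{vol}(Q)\,(g_Q-g_{Q'})^2\le C\int_{Q^*}\Delta\,dz. \tag{2}$$

Fix a cube $Q_0$ containing $0$. Suppose that $z\in Q$ and $\omega(z)\le R$. We can join $Q$ to $Q_0$ by a chain of at most $N$ distinct cubes $Q_j$, each touching the next and each meeting the set $\Gamma$ of Lemma 2. By (2) and Cauchy-Schwarz,

$$\int_Q(g-g_{Q_0})^2\,d\pi\le CN\varphi(z)\sum_j\int_{Q_j^*}\Delta\,dz\le CNR^{d+1}\mathcal E(g),$$

since the $Q_j^*$ have bounded overlap. Summing over $Q$, we obtain for $0\le g\le1$

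$$\mathrm{Var}_\pi\, g\le CR^{5d+1}\mathcal E(g)+\pi(\omega>R). \tag{3}$$

Apply (3) to $P^jg$, and let $v_j=\mathrm{Var}_\pi(P^jg)-\pi(\omega>R)$. Lemma 1(a) gives $v_{j+1}\le(1-cR^{-5d-1})v_j$. The same holds for the adjoint of $P$, which is also a Gibbs sampler. Splitting $P^n$ in the middle and using Cauchy-Schwarz, we find that

$$\alpha(n)\le\pi(\omega>R)+\exp(-c\lfloor n/2\rfloor R^{-5d-1}).$$

The choice $R=n^\theta$ proves Theorem 1.

We turn to the corollary. A semialgebraic function of one variable is eventually zero or asymptotic to a constant times a power. Suppose that $U$ or $\varphi$ is semialgebraic. The largest $\delta\le1$ such that $|U(z')-U(z)|\le1$ whenever $|z|\le r$ and $|z'-z|\le\delta$ is a positive, nonincreasing, semialgebraic function of $r$. Hence there is a gauge of the form $C(1+|z|)^C$. For (a), it thus suffices to show that $\pi(|z|>r)\le Cr^{-c}$.

We use Theorem 1.3 and Proposition 1.5 of Cluckers and Miller (2011). The first says that a finite parametric integral $H(v,r)$ of a semialgebraic function is a sum of products of globally subanalytic functions and their logarithms. In one variable, such functions are polynomially bounded at infinity. The second says that if $H(v,r)\to0$ as $r\to\infty$ for every $v$, then $|H(v,r)|\le r^{-c}$ for $r>r_0(v)$, where $r_0$ is globally subanalytic.

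If $\varphi$ is semialgebraic, these apply directly to $\pi(|z|>r)$. If $U$ is semialgebraic, then $\min_{|z|\le r}U\ge-C\log(2+r)$ by (1). Being semialgebraic in $r$, this minimum is bounded below, so $\varphi$ is bounded. Take $H(v,r)=\mathrm{vol}\{U\le v,\ |z|>r\}$, which is at most $e^v$. Then

$$\pi(|z|>r)\le CH(v,r)+\int_v^\infty e^{-t}H(t,0)\,dt .$$

Taking for $v$ a sufficiently small power of $r$ proves (a).

In (b) we have $U(z)\ge|z|^c$ for large $|z|$, so $\pi(\omega>R)\le C\exp(-R^c)$. In (c), $\alpha(n)$ decreases faster than every power of $n$. Hence $\sum\alpha(n)^{\delta/(2+\delta)}<\infty$, which is the condition in the central limit theorem of Ibragimov (1962).

**Remark** A change of variables in each coordinate separately does not alter $\alpha(n)$. Theorem 1 therefore applies to targets on products of open intervals as well. We have not tried to optimize $\theta$.

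## 2. From Machines to Affine Maps

Here we convert a Turing machine into a map which moves one coordinate at a time. The coding of tapes by points of the plane follows Moore (1990) and Blondel et al. (2001). We add a third coordinate which first expands volume and then contracts it. A long computation then becomes a region with a large interior and two very small exits.

A *box* is a product of nondegenerate compact intervals. A *system* consists of pairwise disjoint rational boxes $C_1,\dots,C_m\subset\mathbf R^3$ and invertible affine maps $F_1,\dots,F_m$, with rational coefficients and diagonal linear parts, such that the images $F_e(C_e)$ are pairwise disjoint. We write $F$ for the map on $\bigcup C_e$ which equals $F_e$ on $C_e$.

**Lemma 3.** *From a reversible machine and an integer $K\ge5$ one can compute an integer $\beta\ge3$ and a system, in which each $F_e$ changes only one coordinate, with the following properties. Let $G_e$ be $C_e$ shrunk about its center by the factor $1-1/\beta$.*

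*(a) If the machine is mortal, then some iterate $F^T$ has empty domain.*

*(b) Otherwise, for each $\ell\ge1$ there are boxes $B_0,\dots,B_{12\ell}$, each contained in some $G_e$, such that $B_{j+1}=F(B_j)$ and*

$$\mathrm{vol}(B_{6\ell})\ge c\beta^{-2\ell},\qquad\mathrm{vol}(B_0)+\mathrm{vol}(B_{12\ell})\le C\beta^{-K\ell},$$

*with constants independent of $\ell$.*

**Proof.** Name the tape symbols $1,3,\dots,\beta-2$. Put $S_\sigma(t)=(\sigma+t)/\beta$, and for a word $v=\sigma_1\cdots\sigma_j$ put $I_v=S_{\sigma_1}\cdots S_{\sigma_j}[0,1]$. Two such intervals are disjoint unless one word is a prefix of the other. Code an infinite sequence by $\sum\sigma_j\beta^{-j}$. This number lies in $I_{\sigma_1}$, at distance more than $\beta^{-2}$ from its endpoints.

Number the states, and code a configuration in state $q$ by $(2q+t_1,t_2)$. Here $t_1$ codes the tape to the left of the head and $t_2$ codes the rest, each read away from the head.

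Fix a state $q$ and the first symbols $\sigma,\tau$ of the two half-tapes. If the machine does not halt, it passes to a state $q'$ and replaces $\sigma,\tau$ by words $v,v'$ of length at most two. On codes this is the diagonal affine map, increasing in each coordinate, from $(2q+I_\sigma)\times I_\tau$ onto $(2q'+I_v)\times I_{v'}$. Its slopes lie in $[1/\beta,\beta]$. The source rectangles are disjoint. So are the image rectangles, since otherwise two image cylinders of configurations would meet, contradicting reversibility.

Every $t\in[0,1]$ determines a sequence $D(t)$: put $D(t)=\sigma D(S_\sigma^{-1}t)$ if $t\in I_\sigma$, and $D(t)=111\cdots$ if $t$ lies in no $I_\sigma$. This decoding commutes with replacement of prefixes. Thus every orbit of the planar map decodes to a computation of the same length. By compactness of the configuration space, the computations of a mortal machine have bounded length. Hence so do the orbits.

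Let $\Lambda=\beta^K$, and take the product of the planar map with the map

$$t\mapsto\begin{cases}\Lambda t,&|t|\le10/\Lambda,\\ t+20,&3\le t\le6,\\ 20+(t-20)/\Lambda,&10\le t\le30.\end{cases}$$

The three domains are disjoint, and so are the three images. The product is therefore a system, and it satisfies (a).

Suppose that there is an infinite computation, with codes $a_0,a_1,\dots$. Take the square of side $\beta^{-\ell-2}$ centered at $a_\ell$, and transport it $\ell$ steps backward and $\ell$ steps forward along the computation. This gives rectangles centered at $a_0,\dots,a_{2\ell}$, with sides at most $\beta^{-2}$. Multiply the $j$th rectangle by the interval $\Lambda^{j-\ell}[4,5]$ if $j\le\ell$, and by $20+\Lambda^{\ell+1-j}[4,5]$ if $j>\ell$. Each resulting box lies in a shrunken box of the system and is mapped onto the next. The middle one has volume $\beta^{-2\ell-4}$, and the two extreme ones have volume at most $\Lambda^{1-\ell}$.

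It remains to move one coordinate at a time. Choose an integer $H$ such that all boxes and images lie in $(-H,H)^3$. Write the $e$th box as $X_1\times X_2\times X_3$ and its image as $Y_1\times Y_2\times Y_3$, and put $W_i=X_i+2He$. Factor its map into six steps:

$$X_1X_2X_3\to W_1X_2X_3\to W_1W_2X_3\to W_1W_2W_3\to Y_1W_2W_3\to Y_1Y_2W_3\to Y_1Y_2Y_3 .$$

A point of an intermediate box determines both $e$ and the positions of the $W$'s. Hence the intermediate boxes are disjoint from each other and from $(-H,H)^3$, and we again have a system. Every orbit visits $(-H,H)^3$ within five steps, and from then on follows the old system at one sixth of the speed. The maps into the intermediate boxes carry shrunken boxes onto shrunken boxes. Thus (a) and (b) hold. ∎

## 3. A Rational Target that Runs a Machine

We now prove Theorem 2. The state holds two nearly equal copies of a point $(r,a)$, each of which holds the other in place when $|r|$ is large. The sampler can move $a$ along an orbit of $F$ by moving first one copy and then the other. It can reduce $|r|$ quickly only where the orbit ends. A ninth variable enforces the domains of these moves, using the fact that $w^2=h$ is solvable only when $h\ge0$.

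**The target.** Choose $K\ge5$ with $3/(K-4)\le\varepsilon$, and take the system of Lemma 3. Write points of $\mathbf R^9$ as $(x,y,w)\in\mathbf R^4\times\mathbf R^4\times\mathbf R$, with $x=(x_1,\dots,x_4)=(r,a)$ and $a\in\mathbf R^3$. For $e\ge1$ let $F_e$ act on $x$ by leaving $r$ fixed, and put $F_0(r,a)=(r/8,a)$.

Choose an integer $L$ with $3(1-1/\beta)^{2L}\le1/8$. If $C_e$ has center $\bar a$ and half-sides $s_i$, put

$$p_e(x)=\sum_{i=1}^3\Big(\frac{a_i-\bar a_i}{s_i}\Big)^{2L}.$$

Then $p_e\le1/8$ for $a\in G_e$, and $p_e>1$ for $a\notin C_e$. Define functions of $a$ with values in $[-1,1]$ by

$$h_e=\frac{1-p_e}{1+p_e}\quad(1\le e\le m),\qquad h_0=\prod_{e=1}^m\frac{p_e-1/4}{p_e+1}.$$

Next put

$$f(x)=\prod_{i=1}^4\frac1{1+x_i^2},\qquad\lambda=(1+r^2)^K,\qquad\eta_\lambda(t)=\frac{\lambda}{(1+\lambda^2t^2)^K},\qquad\kappa(h)=w^2\,\eta_\lambda(w^2-h).$$

For a vector, $\eta_\lambda$ denotes the product over its coordinates. The target is proportional to $f(x)k(x,y,w)$, where

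$$\begin{aligned}
k={}&\eta_\lambda(y-x)\,\eta_1(w)+\frac{\eta_1(w)}{\lambda}\sum_{j=0}^3\ \prod_{i\le j}\eta_\lambda(y_i-x_i)\prod_{i>j}\eta_1(y_i)\\
&+\sum_{e=0}^m\Big[\eta_\lambda(y-x)\,\kappa(h_e(x))+\eta_\lambda(y-F_ex)\,\kappa(h_e(x))+\eta_\lambda(y-x)\,\kappa(h_e(F_e^{-1}x))\Big].
\end{aligned}\tag{4}$$

The integral of $\eta_\lambda$ does not depend on $\lambda$, and $\eta_\lambda(t)\le1/(\lambda t^2)$. Also $\int\kappa(h)\,dw=\int_0^\infty\sqrt t\,\eta_\lambda(t-h)\,dt$. Hence, for $|h|\le1$ and any fixed $c_1>0$,

$$\int\kappa(h)\,dw\le C,\qquad\text{and}\qquad\int\kappa(h)\,dw\le C/\lambda\quad\text{if }h\le-c_1. \tag{5}$$

It follows that

$$c\le\int k(x,y,w)\,dy\,dw\le C. \tag{6}$$

Thus $fk$ is an everywhere-positive integrable rational function. Its coefficients are rational and can be computed, and all its denominators are positive. Clearing them gives the two polynomials of Theorem 2.

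**Proof of (a).** Let $g$ be bounded and measurable. Put $E(x)=\int\Delta\,k\,dy\,dw$, so that $\int Ef\,dx$ is a constant multiple of $\mathcal E(g)$.

We first compare the terms of the mixture (4), in the spirit of Madras and Randall (2002). For fixed $x$, each term is a weight times a product probability measure in $(y,w)$. Let $\nu_0$ be the measure belonging to the first term, and let $u(x)=\int g\,d\nu_0$. If two product measures $\nu,\nu'$ differ only in coordinate $i$, they give the same integral to $P_ig$, so

$$\Big(\int g\,d\nu-\int g\,d\nu'\Big)^2\le2\int\Delta\,d\nu+2\int\Delta\,d\nu'.$$

Each term of (4) is joined to the first by at most four such changes, through terms whose weights are at least a constant times its own. The terms indexed by $j$ have equal weights, and lead to $\nu_0$ as $j$ increases. In each bracket, the first two terms have equal weights and differ in one coordinate, while the first and third differ from $\nu_0$ only in $w$. Finally, $\nu_0$ has constant weight and all weights are bounded. Applying Lemma 1(b) to each term, we conclude that for every $x$,

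$$\int(g-u(x))^2\,k\,dy\,dw\le CE(x). \tag{7}$$

We next claim that for $0\le e\le m$,

$$(u(x)-u(F_ex))^2\le C\,(E(x)+E(F_ex))\qquad\text{whenever }h_e(x)\ge6^{-m}. \tag{8}$$

Put $x'=F_ex$, $h=h_e(x)$ and $\lambda=\lambda(x)$. Note that $c\lambda\le\lambda(x')\le\lambda$. Consider the set of $(y,w)$ with

$$\max_i|y_i-x'_i|\le1/\lambda,\qquad0\le w-\sqrt h\le1/\lambda .$$

It has volume $16\lambda^{-5}$. On this set $k(x,y,w)\ge c\lambda^5$ by the second term of the $e$th bracket, and $k(x',y,w)\ge c\lambda^5$ by the third. The points $x$ and $x'$ differ in at most one coordinate $i$, so $P_ig(x,y,w)=P_ig(x',y,w)$. Therefore $|u(x)-u(x')|$ is at most the sum of the values of $|u-g|+|g-P_ig|$ at these two points. Squaring, averaging over the set, and using (7) proves (8).

For each $e$, the ratio $f(F_ex)/f(x)$ is bounded above and below. A change of variables therefore gives, for every $\psi\ge0$,

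$$\int\psi(F_ex)f(x)\,dx\le C\int\psi f\,dx. \tag{9}$$

We now bound $\int u^2f\,dx$ in three stages.

First, the term $j=0$ contributes to the target the density $f(x)\lambda^{-1}\eta_1(y)\eta_1(w)$, which is a product in all nine coordinates. Subtract a constant from $g$ so that it has mean zero for this density. Lemma 1(b) and (7) give $\int u^2f\lambda^{-1}dx\le C\mathcal E(g)$. In particular,

$$\int_{|r|\le8}u^2f\,dx\le C\mathcal E(g). \tag{10}$$

Second, let $\Omega_0=\{x:\ p_e(x)>1/2\text{ for all }e\ge1\}$. This set is invariant under $F_0$, and $h_0\ge6^{-m}$ on it. By (8), (9) and (10),

$$\int_{\Omega_0}u^2f\,dx\le C\mathcal E(g)+2\int_{\Omega_0\cap\{|r|>8\}}u(r/8,a)^2f(x)\,dx .$$

Substitute $r=8r'$, and note that $8/(1+64r'^2)\le\frac14(1+r'^2)^{-1}$ for $|r'|\ge1$. The last term is then at most half of the left side, which is finite. Hence $\int_{\Omega_0}u^2f\,dx\le C\mathcal E(g)$.

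Third, define

$$\Omega_{j+1}=\Omega_j\cup\bigcup_{e=1}^m\{x:\ p_e(x)\le1/2,\ F_ex\in\Omega_j\}.$$

Where $p_e\le1/2$ we have $h_e\ge1/3$, so (8) and (9) give

$$\int_{\Omega_{j+1}}u^2f\,dx\le C\int_{\Omega_j}u^2f\,dx+C\mathcal E(g).$$

If $x\notin\Omega_T$, then $F$ can be applied $T$ times to $a$. For a mortal machine, Lemma 3(a) therefore gives $\Omega_T=\mathbf R^4$ for some $T$, and so $\int u^2f\,dx\le C\mathcal E(g)$.

Together with (6) and (7), this shows that $\mathrm{Var}_\pi\,g\le C\mathcal E(g)$. Bounded functions are dense in $L^2(\pi)$, so by Lemma 1(a) every Gibbs sampler is geometric. ∎

**Proof of (b).** Let $\ell$ be large, put $R=\beta^\ell$, and take the boxes of Lemma 3(b). Set

$$A=[R,2R]\times(B_1\cup\dots\cup B_{12\ell}).$$

By (6),

$$cR^{-3}\le\pi(x\in A)\le C/R. \tag{11}$$

Let $\mathcal M$ be the event that exactly one of $x,y$ lies in $A$. We claim that

$$\pi(\mathcal M)\le C\ell R^{-K}. \tag{12}$$

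On $\mathcal M\cap\{|r|<R/2\}$ we have $y_1\ge R$. In every term of (4) the factor involving $y_1$ is centered at $r$, $r/8$ or $0$. This part of $\mathcal M$ thus has measure at most $CR^{1-2K}$.

From now on let $|r|\ge R/2$, so that $\lambda\ge cR^{2K}$. The terms indexed by $j$ contribute at most $CR^{-2K}$. In each remaining term, $y$ is centered at $x$ or at some $F_ex$. The event that a coordinate of $y$ is more than $R^{-K}$ from its center contributes at most $CR^{-K}$. The faces of the boxes forming $A$ lie in at most $C\ell$ coordinate hyperplanes, and $f$ has bounded one-dimensional marginals. So the event that the center is within $R^{-K}$ of one of these hyperplanes contributes at most $C\ell R^{-K}$.

Outside these events, $y$ lies in $A$ exactly when its center does. It remains to bound

$$\sum_{e=0}^m\int_{\{|r|\ge R/2,\ 1_A(x)\ne1_A(F_ex)\}}f(x)\Big(\int\kappa(h_e(x))\,dw\Big)dx. \tag{13}$$

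Suppose that $x\in A$ and $F_ex\notin A$, with $a\in B_j\subseteq G_{e'}$. For $e\ne e'$, including $e=0$, the function $h_e$ is negative on the compact set $G_{e'}$. For $e=e'$ we must have $j=12\ell$.

Suppose instead that $x\notin A$ and $F_ex\in A$. If $e=0$, then $a$ lies in some $G_{e'}$, where $h_0$ is negative. If $e\ge1$, then $F_ea\in B_j=F_{e'}(B_{j-1})$ for some $j\ge1$, where $B_{j-1}\subseteq G_{e'}$. For $e=e'$ this forces $j=1$ and $a\in B_0$. For $e\ne e'$, the point $a$ lies in the compact set $F_e^{-1}F_{e'}(G_{e'})$. This set misses $C_e$, because the images of the boxes are disjoint, so $h_e$ is negative on it.

The compact sets just named do not depend on $\ell$. Thus at each point counted in (13), either $h_e(x)\le-c_1$ for a fixed $c_1>0$, or $a\in B_0\cup B_{12\ell}$. By (5) and Lemma 3(b), the sum (13) is at most $CR^{-K}$. This proves (12).

Now run the stationary sampler. Each block update preserves $\pi$ and leaves either $x$ or $y$ unchanged. It can alter $1_A(x)$ only if the state lies in $\mathcal M$ just before or just after it. Since $\ell\le R$, (12) shows that the probability that $x\in A$ at all times $0,\dots,n$ is at least $\pi(x\in A)-CnR^{1-K}$. By (11), there is $c_2>0$ such that this is at least $\frac12\pi(x\in A)$ whenever $n\le c_2R^{K-4}$.

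Given a large $n$, take the least $\ell$ for which the last inequality holds. Then $\pi(x\in A)\ge cn^{-3/(K-4)}\ge cn^{-\varepsilon}$, while $\pi(x\in A)\le1/4$. Hence

$$\alpha(n)\ge\tfrac12\pi(x\in A)-\pi(x\in A)^2\ge cn^{-\varepsilon}.$$

The target is invariant under $(x_1,y_1)\mapsto(-x_1,-y_1)$, so the sign of $r$ has mean zero. Its ergodic average equals $1$ with probability at least $cn^{-\varepsilon}$, which gives the bound on the variance. ∎

**Remarks**

(I) The corollary to Theorem 2 also holds for geometric ergodicity in total variation from almost every starting point. That property follows from an $L^2$ spectral gap (Kontoyiannis and Meyn, 2012), and it implies exponential decay of $\alpha(n)$ (Nummelin and Tuominen, 1982).

(II) If some sound, effectively axiomatized theory settled geometric convergence for every rational target, a search through its proofs would decide mortality. So for each such theory there is a rational target for which the question can be neither proved nor refuted.

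(III) An unbounded state space is not essential. The substitution $z_i=t_i/(1-t_i^2)$ gives positive rational targets on $(-1,1)^9$ with the same rates.

(IV) The targets in Theorem 2 have multimodal conditional distributions, and their degree grows with the machine. We do not know whether geometric convergence is decidable when all the conditional distributions are Gaussian, or whether the compactness hypothesis of Baxter and Rosenthal is decidable for rational targets.
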